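\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\d{{\rm d}}
\def\pr{{\rm pr}}
\def\var{{\rm var}}
\def\Pn{\mathbb P_n}
\def\K{\mathcal K}
\def\CC{\mathcal C}
\def\N{\mathcal N}
\def\HS{{\rm HS}}

\title{\bf Second-order efficiency of nonparametric maximum likelihood in a class of semiparametric models with invertible information operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The information operator determines the semiparametric variance bound, but the bound does not rank the many estimators that attain it. We find the next term of the bound for the likelihoods of Mao (2018) whose multiplier is bounded away from zero, assuming local identifiability, smoothness and boundedness. The term combines two squared Hilbert--Schmidt norms. It is attained by jackknifing the nonparametric maximum likelihood estimator, taken to be the consistent root of the likelihood equations. For any symmetric bowl-shaped loss of polynomial growth, no estimator with the same bias to order $n^{-1}$ and with a bounded normalized moment of order above two can improve on maximum likelihood at second order throughout a neighborhood. This extends the theorem of Fisher, Rao and Efron to these models, and it covers the Cox and Kaplan--Meier estimators. The conclusion can fail without invertibility. In the Cox model with current status data and a regular design, the local worst-case relative excess of every estimator over the bound is at least of order $n^{-2/3}$, rather than $n^{-1}$.
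\end{abstract}

\section{Introduction}
Let $\chi$ be a real parameter in a smooth parametric model, and let $\sigma^2$ be its Cram\'er--Rao bound. Many estimators have asymptotic variance $\sigma^2$, and the classical case for maximum likelihood rests on the next term. A smooth efficient estimator $T_n$, corrected for its bias of order $n^{-1}$, satisfies
\begin{equation}\label{eq:rao}
nE(T_n-\chi)^2=\sigma^2+n^{-1}(\CC+\CC_T)+o(n^{-1}).
\end{equation}
Here $\CC$ depends only on the model and the target, while $\CC_T\ge0$ depends on the estimator and vanishes for maximum likelihood (Fisher, 1925; Rao, 1963; Efron, 1975; Amari, 1985). We follow Rao in calling this second-order efficiency. Pfanzagl and Wefelmeyer (1978), who extended it to general loss functions, call it a third-order property.

In semiparametric models the first term of \eqref{eq:rao} is well understood. Mao (2018) observed that many likelihoods involve the nuisance measure $\eta$ only through its density at observed points and through a few integrals. The information operator for $\eta$ is then a multiplication operator plus an integral operator, and two cases are typical.
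\begin{description}
\item[] Category 1: the multiplier is bounded away from zero, so that local identifiability makes the operator continuously invertible. Transformation and frailty models for right-censored data are of this kind.
\item[] Category 2: the multiplier vanishes and the operator is compact. Models for interval-censored data are of this kind.
\end{description}
Under suitable conditions, nonparametric maximum likelihood attains the first-order bound in both categories (Huang, 1996; Zeng and Lin, 2010). So do many sieve, penalized and one-step estimators. First-order theory therefore does not say whether maximum likelihood keeps its privileged position, or whether the category matters for estimating a regression parameter.

Several earlier results bear on these questions. Pfanzagl (1985) treated terms of relative order $n^{-1/2}$ in general models, which is one order short of \eqref{eq:rao}. Higher-order influence functions were developed further by Robins et al.\ (2008). Golubev and H\"ardle (2000) and Dalalyan et al.\ (2006) obtained second-order minimax risks in partially linear and shift models, where the second term is governed by a smoothing rate. Cheng and Kosorok (2008) gave higher-order expansions for the profile likelihood, and Pierce and Bellio (2015) studied refined tests for Cox regression; both concern the accuracy of inference. The closest result known to us is that of Newey and Smith (2004). They showed by multinomial approximation that bias-corrected empirical likelihood is higher-order efficient among a class of estimators in moment restriction models. We know of no corresponding theorem for the models of Category 1, even for Cox's estimator.

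This paper proves such a theorem under smoothness and boundedness conditions. We express $\CC$ through the derivative of the efficient influence function and show that it is finite (Theorem \ref{thm:op}). The jackknifed maximum likelihood estimator attains it (Theorem \ref{thm:att}). The main result is that maximum likelihood cannot be improved at this order by any estimator with the same bias, subject to a moment bound (Theorem \ref{thm:opt}). The competitor need not have a stochastic expansion, and no entropy condition, Cram\'er condition or smoothness of $\eta$ is used. In Category 1, then, the gap to the first-order bound is worth a bounded number of observations. In the standard example of Category 2 it is worth at least a multiple of $n^{1/3}$ observations, whatever the estimator (Theorem \ref{thm:cs}).

\section{The general theory}\label{sec:gen}
Let $O_1,\ldots,O_n$ be independent copies of $O$, with empirical measure $\Pn$. Let $\theta\in\mathbb R^p$ and let $\eta$ be a finite measure on $\mathcal U$. Both $\mathcal U$ and the sample space are standard Borel. Suppose that
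\begin{equation}\label{eq:lik}
\log p_{\theta,\eta}(o)=\sum_{j=1}^J\delta_j(o)\log\dot\eta\{u_j(o)\}+f\left\{o,\theta,\int g(o,u;\theta)\d\eta(u)\right\},
\end{equation}
where $J$ is fixed, $\delta_j\in\{0,1\}$, $\dot\eta$ is a density of $\eta$, and $g$ is vector-valued. This is Mao's likelihood, with the extensions indicated in that paper and with at most $J$ exactly observed points per subject. The law of covariates and censoring is absorbed in the dominating measure. Maximum likelihood does not use this law, but its competitors may. Either $\theta$ or $\eta$ may be absent.

Fix $(\theta_0,\eta_0)$ and write $\d\eta=e^a\d\eta_0$. The parameter $\omega=(\theta,a)$ lies in $\mathbb B=\mathbb R^p\times\ell_\infty(\mathcal U)$, where $\ell_\infty$ denotes the bounded measurable functions with the supremum norm. Neighborhoods of $\omega_0=(\theta_0,0)$ are taken in $\mathbb B$, and $\partial_h$ denotes differentiation in the direction $h=(h_1,h_2)\in\mathbb B$. Put $x_\omega(o)=\int g(o,u;\theta)\d\eta(u)$.

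\begin{condition}[Smoothness and boundedness]\label{c:smooth}
For $\omega$ near $\omega_0$, $p_\omega$ is a probability density. For some $\epsilon_0>0$, the measurable functions $g(o,u;\theta)$ and $f(o,\theta,x)$ are infinitely differentiable in $(\theta,x)$ on $|\theta-\theta_0|<\epsilon_0$, $|x-x_{\omega_0}(o)|<\epsilon_0$. On this set, $g$ and each derivative of $g$ and $f$ are bounded uniformly in $(o,u)$.
\end{condition}

Thus $\ell_\omega=\log(p_\omega/p_{\omega_0})$ is a smooth function of $\omega$ in the supremum norm. Let $A_\omega h=\partial_h\ell_\omega$ be the joint score operator, $\dot l_\omega$ the score for $\theta$, and $\dot f_\omega(o)$ the gradient of $f$ in $x$ at $x_\omega(o)$. For a measure $Q$ on the sample space, define
\[
\nu_Q(\cdot)=\int\sum_j\delta_j(o)I\{u_j(o)\in\cdot\}\d Q(o),\qquad
\gamma(u;Q,\omega)=-\int\dot f_\omega(o)^\T g(o,u;\theta)\d Q(o).
\]
Then
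\begin{equation}\label{eq:score}
Q(A_\omega h)=h_1^\T Q\dot l_\omega+\int h_2\,\d\nu_Q-\int h_2(u)\gamma(u;Q,\omega)\d\eta(u).
\end{equation}
Mao's multiplier is $\gamma_\omega=\gamma(\cdot;P_\omega,\omega)$. Since scores have mean zero, $\d\nu_{P_\omega}=\gamma_\omega\d\eta$. Hence $A_\omega$ extends to a bounded operator from $\mathbb H=\mathbb R^p\times L_2(\eta)$ into the mean-zero space $L_2^0(P_\omega)$. Differentiating \eqref{eq:score} with $Q$ fixed gives Mao's formula for the information operator $\mathcal I_\omega=A_\omega^*A_\omega$:
\begin{equation}\label{eq:info}
\mathcal I_\omega h=\big(-Q\,\partial_h\dot l_\omega,\ \ \gamma_\omega h_2+\partial_h\gamma(\cdot;Q,\omega)\big)\big|_{Q=P_\omega}.
\end{equation}

\begin{condition}[Category 1 and local identifiability]\label{c:id}
The multiplier satisfies $\inf_u\gamma_{\omega_0}(u)>0$, and $A_{\omega_0}$ is one-to-one on $\mathbb H$.
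\end{condition}

Both conditions are assumed throughout this section. The target is a real parameter $\chi(\omega)=\chi_0(\theta,\int\psi\,\d\eta)$, where $\psi$ is bounded, measurable and vector-valued and $\chi_0$ is infinitely differentiable. Its gradient $\dot\chi_\omega$ in $\mathbb H$ belongs to $\mathbb B$, and we assume that it is nonzero in $\mathbb H$ at $\omega_0$. Let $\mathcal T_\omega$ be the closure of the range of $A_\omega$. Let $\Pi$ and $\Pi^\perp$ be the projections of $L_2(P_\omega)$ onto $\mathcal T_\omega$ and onto its orthogonal complement in $L^0_2(P_\omega)$.

\begin{lemma}\label{lem:inv}
For $\omega$ near $\omega_0$, $\mathcal I_\omega$ is continuously invertible on both $\mathbb H$ and $\mathbb B$. The least favorable direction $\tilde h_\omega=\mathcal I_\omega^{-1}\dot\chi_\omega$ is a smooth $\mathbb B$-valued function of $\omega$. Bounded functions are dense in the range of $\Pi^\perp$.
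\end{lemma}
\begin{proof}
By \eqref{eq:info}, $\mathcal I_{\omega_0}=G+G'$, where $Gh=(h_1,\gamma_{\omega_0}h_2)$ and $G'$ is a sum of operators of finite rank or with bounded kernels. So $G'$ is compact on $\mathbb H$ and maps $\mathbb H$ boundedly into $\mathbb B$. Condition \ref{c:id} and the Fredholm alternative give invertibility on $\mathbb H$. For $b\in\mathbb B$, the solution of $\mathcal I_{\omega_0}h=b$ in $\mathbb H$ has exactly one version that solves the equation everywhere, namely $G^{-1}(b-G'h)\in\mathbb B$. The first two assertions follow because \eqref{eq:info} is smooth in $\omega$. If $k$ is bounded, then \eqref{eq:score} with $\d Q=k\,\d P_\omega$ shows that $A_\omega^*k$ is bounded. Hence $\Pi k=A_\omega\mathcal I_\omega^{-1}A_\omega^*k$ is bounded, and so is $\Pi^\perp k$.
\end{proof}

The efficient influence function is $\phi_\omega=A_\omega\tilde h_\omega$, and the first-order bound is $\sigma_\omega^2=P_\omega\phi_\omega^2$. The second-order bound measures how $\phi_\omega$ changes with $\omega$.

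\begin{theorem}\label{thm:op}
For $\omega$ near $\omega_0$, there is a unique Hilbert--Schmidt operator $\K_\omega:\mathcal T_\omega\to L_2^0(P_\omega)$ such that
\[
\K_\omega A_\omega h=\partial_h\{\phi_\omega+\chi(\omega)\},\qquad h\in\mathbb B .
\]
The constant
\begin{equation}\label{eq:C}
\CC_\omega=\|\Pi^\perp\K_\omega\|_\HS^2+\tfrac12\|\Pi\K_\omega\|_\HS^2
\end{equation}
is finite and continuous in $\omega$. With $\ddot\ell_\omega[b,h]=\partial_b\partial_h\ell_\omega$, the two parts of $\K_\omega$ are given by
\begin{align}
\Pi^\perp\K_\omega A_\omega h&=\Pi^\perp\ddot\ell_\omega[\tilde h_\omega,h],\label{eq:normal}\\
P_\omega\{(A_\omega b)(\K_\omega A_\omega h)\}&=\partial_b\partial_h\chi-P_\omega\big[\phi_\omega\{\ddot\ell_\omega[b,h]+(A_\omega b)(A_\omega h)\}\big].\label{eq:tangent}
\end{align}
\end{theorem}

In a one-parameter model, the two terms of \eqref{eq:C} correspond to Efron's statistical curvature and to his naming curvature. Formulas \eqref{eq:normal} and \eqref{eq:tangent} need only $\tilde h_\omega$ and two derivatives of the log-likelihood.

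We now define the estimator. Put $\nu_n=\nu_{\Pn}$. Nonparametric maximum likelihood lets $\eta$ range over measures carried by the atoms of $\nu_n$, and replaces $\dot\eta$ in \eqref{eq:lik} by point masses. The likelihood equations are
\begin{equation}\label{eq:le}
\Pn\dot l_{\theta,\eta}=0,\qquad \d\nu_n=\gamma(\cdot;\Pn,\theta,\eta)\,\d\eta .
\end{equation}
For a small fixed $\epsilon_1$, call a root consistent if $|\theta-\theta_0|<\epsilon_1$ and $|\d\nu_n/\d\eta-\gamma_{\omega_0}|<\epsilon_1$ at every atom. Let $\hat\chi_n$ be any statistic with $|\hat\chi_n|\le n$ that, for large $n$, equals the value of $\chi$ at the consistent root whenever there is exactly one.

If the log-likelihood is concave in $\theta$ and the logarithms of the masses, an isolated root is the unique global maximizer. In that case $\hat\chi_n$ can be the ordinary maximum likelihood estimator, truncated at $\pm n$ and set to zero if it does not exist. With $\hat\chi_{n-1,i}$ computed without $O_i$, the jackknifed estimator is
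\[
\hat\chi_n^{\rm J}=n\hat\chi_n-\frac{n-1}{n}\sum_{i=1}^n\hat\chi_{n-1,i}.
\]

\begin{theorem}\label{thm:att}
For every sufficiently small $\epsilon_1$, the following hold uniformly on some neighborhood $\N_0$ of $\omega_0$. There is exactly one consistent root, except with probability $O(n^{-L})$ for every $L$. The bias of $\hat\chi_n^{\rm J}$ is $O(n^{-2})$, and
\[
nE_\omega\{\hat\chi_n^{\rm J}-\chi(\omega)\}^2=\sigma_\omega^2+n^{-1}\CC_\omega+O(n^{-2}).
\]
\end{theorem}

Call $\tilde\chi_n=\hat\chi_n+b_n/n$ an adjusted maximum likelihood estimator on $\N\subset\N_0$ if, uniformly on $\N$, the statistic $b_n$ has bounded moments of every order and $\var_\omega(b_n)\to0$. The estimator $\hat\chi_n$ is of this form, and the proof of Theorem \ref{thm:att} shows that $\hat\chi_n^{\rm J}$ is too.

A loss function is an even function $W\ge0$ that is nondecreasing and nonconstant on $(0,\infty)$ and has at most polynomial growth. Examples are $y^2$, $|y|$ and $I(|y|>c)$ for $c>0$. With $\xi$ standard normal, put
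\[
R_n(T,\omega)=E_\omega W[n^{1/2}\{T-\chi(\omega)\}],\qquad
c_W=\frac{E\{W(\sigma_{\omega_0}\xi)(\xi^2-1)\}}{2\sigma_{\omega_0}^2}.
\]
The numerator is the covariance of two nonconstant nondecreasing functions of $|\xi|$, so $c_W>0$. For squared error, $c_W=1$.

\begin{theorem}\label{thm:opt}
Let $\N\subset\N_0$ be any neighborhood of $\omega_0$, and let $\tilde\chi_n$ be an adjusted maximum likelihood estimator on $\N$. Let $T_n$ be any estimators such that, uniformly on $\N$,
\begin{description}
\item[](a) $nE_\omega(T_n-\tilde\chi_n)\to0$;
\item[](b) $E_\omega|n^{1/2}\{T_n-\chi(\omega)\}|^q=O(1)$ for some $q>2$.
\end{description}
Then, for every loss function $W$,
\begin{equation}\label{eq:main}
\liminf_{n\to\infty}\ \sup_{\omega\in\N}\ n\{R_n(T_n,\omega)-R_n(\tilde\chi_n,\omega)\}\ \ge\ c_W\Delta\ \ge\ 0,
\end{equation}
where $\Delta=\sup_M\liminf_n\inf_{\omega\in\N}E_\omega\min\{n^2(T_n-\tilde\chi_n)^2,M\}$. For squared error loss, (b) is not needed.
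\end{theorem}

The term $\Delta$ says that a persistent random departure of order $n^{-1}$ from maximum likelihood has a strictly positive cost. As in the local asymptotic minimax theorem, the supremum guards against superefficiency. If the scaled risk difference converges uniformly to a function that is continuous at $\omega_0$, shrinking $\N$ shows that this function is nonnegative at $\omega_0$.

\begin{corollary}\label{cor:cc}
Suppose that $nE_\omega\{T_n-\chi(\omega)\}\to b(\omega)$ uniformly on $\N$, where $b$ is bounded.
\begin{description}
\item[](1) If (b) holds, there is one adjusted maximum likelihood estimator for which \eqref{eq:main} holds for all loss functions.
\item[](2) If $b\equiv0$, then
$\liminf_n\sup_{\omega\in\N}n[nE_\omega\{T_n-\chi(\omega)\}^2-\sigma_\omega^2]\ge\CC_{\omega_0}$.
\end{description}
\end{corollary}
\begin{proof}
For (1), average $m(T_m-\hat\chi_m^{\rm J})$ over $\lfloor n/m\rfloor$ disjoint subsamples of size $m=\lfloor n^{1/4}\rfloor$. The average has mean $b(\omega)+o(1)$ and variance $O(m^2/n)$. Truncate it at $\pm\sup|b|$ and call the result $b_n$. Then $\hat\chi_n^{\rm J}+b_n/n$ is an adjusted estimator satisfying (a). For (2), take $\tilde\chi_n=\hat\chi_n^{\rm J}$, apply Theorems \ref{thm:att} and \ref{thm:opt} on arbitrarily small neighborhoods, and use the continuity of $\CC_\omega$.
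\end{proof}

\begin{remark}\label{rem:prob}
Several nuisance measures form one measure on a disjoint union. If $\eta$ is a probability measure, let it range over finite measures instead, give $O$ the density $p_{\theta,\eta/\eta(\mathcal U)}$, and append an independent Bernoulli variable with odds $\eta(\mathcal U)$. The enlarged model has the form \eqref{eq:lik}. Its likelihood factorizes, so the maximum likelihood estimators of the original parameters do not change.
\end{remark}

\section{Applications}
\subsection{The Cox model with right-censored data}\label{sec:cox}
Let $X\le\tau$ be the follow-up time, $\delta$ the event indicator and $Z$ a bounded covariate vector, with censoring independent of failure given $Z$. The nuisance measure is the continuous baseline cumulative hazard $\Lambda$. We have \eqref{eq:lik} with $u_1=X$, $g=I(X\ge u)\exp(\theta^\T Z)$ and $f=\delta\theta^\T Z-x$, and Condition \ref{c:smooth} holds. Condition \ref{c:id} holds if $\pr(X\ge\tau)>0$ and the information matrix of the partial likelihood is nonsingular. The log-likelihood is concave, and its maximizer in $\theta$ is Cox's estimator. Hence each nonzero linear combination of the components of Cox's estimator is second-order efficient in the sense of Theorem \ref{thm:opt}. The same is true of Breslow's estimator of $\Lambda(t)$ when $\Lambda(t)>0$.

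The bound has a closed form for a balanced trial with no treatment effect.

\begin{proposition}
Let $Z=\pm1$ with equal probabilities, independently of the censoring time. Let $\chi=\theta$, $\theta_0=0$ and $\rho=\pr(\delta=1)>0$. Then $\sigma^2=1/\rho$ and
\[
\CC=\rho^{-2}\big[\Lambda(\tau)+1-\rho-\rho^{-1}E\{(1-\delta)\Lambda(X)^2\}\big].
\]
\end{proposition}
\begin{proof}
Put $M=\delta-\Lambda(X)$, $y(u)=\pr(X\ge u)$ and $y_0(u)=\pr(X\ge u,\delta=0)$. The score for $\theta$ is $ZM$. It is orthogonal to the nuisance scores $e_a=\delta a(X)-\int_0^Xa\,\d\Lambda$, so $\phi=ZM/\rho$ and $\tilde h=(1/\rho,0)$. We have $Ee_a^2=\int a^2y\,\d\Lambda$ and
\[
E(\delta e_a)=\int ay_0\,\d\Lambda,\quad
E\Big(M\int_0^Xa\,\d\Lambda\Big)=-\int ay\Lambda\,\d\Lambda,\quad
E(M^2e_a)=\int a(y_0-2y\Lambda)\d\Lambda .
\]
The last identity follows from the first two by differentiating $EM^2=E\delta$ in the direction $a$. For an orthonormal basis $e_{a_j}$ of the nuisance scores, Parseval's identity reads $\sum_j(\int a_jb\,\d\Lambda)^2=\int b^2y^{-1}\d\Lambda$.

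In \eqref{eq:normal}, $\ddot\ell[\tilde h,(0,a)]=-Z\int_0^Xa\,\d\Lambda/\rho$ and $\ddot\ell[\tilde h,(1,0)]=(M-\delta)/\rho$, where $M$ is a nuisance score. Therefore
\[
\rho^3\|\Pi^\perp\K\|_\HS^2=\Big\{\rho\Lambda(\tau)-\int\Lambda^2y\,\d\Lambda\Big\}+\Big\{\rho(1-\rho)-\int y_0^2y^{-1}\d\Lambda\Big\}.
\]
In \eqref{eq:tangent}, symmetry in $Z$ leaves only the terms that pair $\theta$ with a nuisance direction. These give $\rho^3\|\Pi\K\|_\HS^2/2=\int(\Lambda y-y_0)^2y^{-1}\d\Lambda$. Add the two expressions and use $2\int\Lambda y_0\,\d\Lambda=E\{(1-\delta)\Lambda(X)^2\}$.
\end{proof}

\subsection{The Cox model with current status data}
Now only $(\delta,U,Z)$ is observed, where $Z$ is a bounded scalar and
\[
\pr(\delta=1\mid U,Z)=1-\exp\{-e^{\theta Z}\Lambda(U)\}.
\]
This model is of Category 2. The efficient information $\sigma_\omega^{-2}$ for $\theta$ is still positive (Huang, 1996; Mao, 2018, \S3.1). However, no estimator has a risk expansion like that in Theorem \ref{thm:att}, even if its bias is unrestricted.

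\begin{theorem}\label{thm:cs}
Let $U$ take values in a compact interval on which its density and the derivative of $\log\Lambda_0$ are bounded above and away from zero. Suppose that the law of $Z$ given $U=u$ is Lipschitz in $u$ in total variation and has variance bounded away from zero. For every neighborhood $\N$ of $\omega_0$, there is $c>0$ such that, for all large $n$ and every estimator $T_n$,
\[
\sup_{\omega\in\N}\{nE_\omega(T_n-\theta)^2-\sigma_\omega^2\}\ge cn^{-2/3}.
\]
\end{theorem}

\subsection{Transformation models}
Let the cumulative hazard of a right-censored failure time be $G[\int_0^t\exp\{\theta^\T Z(u)\}\d\Lambda(u)]$, with bounded external covariates, continuous $\Lambda$, and infinitely differentiable $G$ satisfying $G(0)=0$ and $\dot G>0$. Then $f=\delta\{\theta^\T Z(X)+\log\dot G(x)\}-G(x)$ satisfies Condition \ref{c:smooth}. The martingale calculation of Mao (2018, \S3.2) shows that the multiplier is bounded away from zero if $\pr(X\ge\tau)>0$. Theorems \ref{thm:op}--\ref{thm:opt} therefore hold wherever the model is locally identifiable. For $G(x)=r^{-1}\log(1+rx)$ with $r>0$, which includes proportional odds, the log-likelihood is concave and the results apply to the global maximizer.

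\subsection{The Kaplan--Meier estimator}
Remove the covariates from \S\ref{sec:cox} and let $\chi=\exp\{-\Lambda(t)\}<1$. Then $\hat\chi_n=\exp\{-\hat\Lambda(t)\}$, where $\hat\Lambda$ is the Nelson--Aalen estimator. Outside an event of exponentially small probability, the logarithm of the Kaplan--Meier estimator is
\[
-\hat\Lambda(t)-(2n)^{-1}\int_0^t\{\Pn(X\ge u)\}^{-2}\d\nu_n(u)+O(n^{-2}),
\]
and the integral is bounded and converges to a constant. So the Kaplan--Meier estimator is an adjusted maximum likelihood estimator. Its bias is exponentially small (Fleming and Harrington, 1991, \S3.2). It is therefore second-order efficient, without correction, among estimators with bias $o(n^{-1})$. This remains so if the competitors know the censoring distribution.

\section{Remarks}
The second-order bound is found by solving the usual normal equation for $\tilde h_\omega$ and substituting in \eqref{eq:C}--\eqref{eq:tangent}. Attaining it requires none of these calculations, since the jackknife is enough.

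A restriction on bias cannot be avoided in Theorem \ref{thm:opt}. For the mean $\theta$ of a normal distribution with unit variance, $(1-n^{-1})\bar X$ has normalized quadratic risk $1+(\theta^2-2)/n+O(n^{-2})$, and so beats $\bar X$ near zero. Corollary \ref{cor:cc} says that any gain of this kind is also available by adjusting the maximum likelihood estimator.

Condition \ref{c:smooth} and the fixed $J$ exclude unbounded covariates and unbounded numbers of recurrent events. Without concavity, our results concern the consistent root, and identifying it with the global maximizer needs a separate argument. Theorem \ref{thm:cs} treats one model of Category 2. We do not claim that every such model behaves in this way, or that the rate $n^{-2/3}$ is attained.

\appendix
\section*{Appendix}
We write $C$ and $c$ for positive constants, $\|\cdot\|_q$ for the $L_q$ norm of a random variable, and $\varepsilon_o$ for the unit mass at $o$. The first step is a von Mises expansion of high order. Gill (1989) took this view of nonparametric maximum likelihood at first order. The passage from population to sample below uses the stability argument for Nystr\"om approximations (Anselone, 1971).

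\begin{lemma}\label{lem:vm}
Under Conditions \ref{c:smooth} and \ref{c:id}, there is a functional $\Psi$, defined on the signed measures of mass one in a total variation ball around $P_{\omega_0}$ and having bounded derivatives of each order, with the following properties for $\omega$ near $\omega_0$.
\begin{description}
\item[](a) If $Q$ is close to $P_\omega$ and $Q(A_\omega h)=0$ for all $h\in\mathbb B$, then $\Psi(Q)=\chi(\omega)$.
\item[](b) The kernels $\phi_j(o_1,\ldots,o_j)=\Psi^{(j)}(P_\omega)[\varepsilon_{o_1}-P_\omega,\ldots,\varepsilon_{o_j}-P_\omega]$ are bounded, measurable, symmetric, of mean zero in each argument, and continuous in $\omega$ in the supremum norm. They represent $\Psi^{(j)}(P_\omega)$ by integration.
\item[](c) The assertion about roots in Theorem \ref{thm:att} holds, and for each $q<\infty$, uniformly in $\omega$,
\begin{equation}\label{eq:vm}
\Big\|\hat\chi_n-\chi(\omega)-\sum_{j=1}^9\frac1{j!}\int\phi_j\,\d\Pn^j\Big\|_q=O(n^{-4}).
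\end{equation}
\end{description}
\end{lemma}

\begin{proof}
\emph{Step 1: an equation of the second kind.} For a finite-dimensional argument $v=(\theta,y,x,\dot x,w_1,\ldots,w_J)$, let $F(o,s,v)$ have the corresponding components
\begin{gather*}
\theta+f_\theta(s,\theta,x)+\dot x^\T f_x(s,\theta,x),\qquad
\sum_j\frac{\delta_j(s)}{w_j}\big(\psi\{u_j(s)\},\ g\{o,u_j(s);\theta\},\ g_\theta\{o,u_j(s);\theta\}\big),\\
-f_x(s,\theta,x)^\T g\{s,u_l(o);\theta\}\quad(l=1,\ldots,J),
\end{gather*}
where subscripts on $f$ and $g$ denote derivatives. For $Q$ of mass one, consider
\begin{equation}\label{eq:fp}
v(o)=\int F\{o,s,v(s)\}\d Q(s).
\end{equation}
At a solution, $\theta$ and $y$ are constant and $w_l(o)=\gamma\{u_l(o)\}$ for a single function $\gamma$. With $\d\eta=\d\nu_Q/\gamma$, the components $y$, $x$ and $\dot x$ are the $\eta$-integrals of $\psi$, $g$ and $g_\theta$. Hence \eqref{eq:fp} restates \eqref{eq:le} with $Q$ in place of $\Pn$. Let $v_0$ be the solution given by $\omega_0$ for $Q=P_{\omega_0}$. Since $\gamma_{\omega_0}$ is bounded away from zero, $F$ and its derivatives in $v$ are bounded for $v$ within a fixed distance of $v_0(s)$.

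Let $\mathcal F$ be the integral operator on $L_2(P_{\omega_0})$ with the bounded kernel $F_1(o,s)=\partial_vF\{o,s,v_0(s)\}$. Suppose that $z=\mathcal Fz$. We may take this to hold everywhere. The $\theta$-component of $z$ is then a constant $h_1$, and its $w_l$-component is $\zeta\{u_l(o)\}$ for one bounded function $\zeta$. Put $h_2=-\zeta/\gamma_{\omega_0}$. The middle equations say that the other components of $z$ are the derivatives, in the direction $h$, of the $\eta$-integrals of $\psi$, $g$ and $g_\theta$. By \eqref{eq:info}, the first and last equations then say that $\mathcal I_{\omega_0}h=0$. Thus $h=0$ and $z=0$.

By the Fredholm alternative, $(I-\mathcal F)^{-1}=I+\Gamma$, where $\Gamma$ has the bounded measurable kernel
\[
\Gamma(o,s)=F_1(o,s)+\int F_1(o,\cdot)\{(I-\mathcal F)^{-1}F_1(\cdot,s)\}\d P_{\omega_0}.
\]
For $P=P_{\omega_0}$ and all $(o,s)$,
\begin{equation}\label{eq:res}
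\Gamma(o,s)-F_1(o,s)=\int\Gamma(o,\cdot)F_1(\cdot,s)\d P=\int F_1(o,\cdot)\Gamma(\cdot,s)\d P .
\end{equation}
So $I-\mathcal F$ is also invertible on bounded functions. The implicit function theorem gives a locally unique solution $v_Q$ of \eqref{eq:fp} for $Q$ in a total variation ball, with bounded derivatives of each order in $Q$. Define $\Psi(Q)=\chi_0(\theta,y)$ at this solution. Under the hypothesis of (a), \eqref{eq:score} shows that $\omega$ supplies a solution near $v_0$, with $\gamma=\gamma(\cdot;Q,\omega)$. This proves (a).

From now on let $P=P_\omega$, and evaluate $F_1$ at $v_P$. A Neumann series gives a measurable kernel $\Gamma$ that satisfies \eqref{eq:res} and is bounded uniformly in $\omega$. All bounds below are therefore uniform in $\omega$.

\emph{Step 2: a polynomial approximate solution.} Put $D=Q-P$. By a term of degree $j$ we mean a function $o\mapsto\int k(o,s_1,\ldots,s_j)\d D^j$ with $k$ bounded and measurable. Degrees add under multiplication. Integrating a term against a bounded kernel preserves the degree if the measure is $P$, and raises it by one if the measure is $D$. Let $F_l$ be the Taylor coefficients of $F$ at $v_P(s)$. For $z=v-v_P$, equation \eqref{eq:fp} reads formally
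\[
z=(I+\Gamma)\Big\{\sum_{l\ge2}\int F_l(\cdot,s)[z(s)^l]\d P(s)+\sum_{l\ge0}\int F_l(\cdot,s)[z(s)^l]\d D(s)\Big\}.
\]
The part of degree $j$ on the right involves only parts of $z$ of lower degree. This defines terms $z_1,z_2,\ldots$ recursively. Put $v^{(m)}=v_P+z_1+\cdots+z_m$. Its residual in \eqref{eq:fp} is a finite sum of terms of degree above $m$, plus a Taylor remainder bounded by $C\int|v^{(m)}-v_P|^{m+1}\d|Q|$.

It follows that $v_Q=v^{(m)}+O(\|D\|^{m+1})$ in the supremum norm, where $\|D\|$ is the total variation. Expanding $\chi_0$, we see that the Taylor coefficients of $\Psi$ at $P$ are integrals of bounded measurable kernels. Symmetrizing and centering these kernels gives (b).

\emph{Step 3: the empirical equation.} Let $D=\Pn-P$. For a bounded kernel $k$,
\begin{equation}\label{eq:mom}
\Big\|\int k\,\d D^j\Big\|_q\le C_{j,q}\|k\|_\infty n^{-j/2}.
\end{equation}
Indeed, for even $q$ the $q$th power is $n^{-jq}$ times a sum over $jq$ sample indices. A summand has mean zero if some index occurs only once, and there are $O(n^{jq/2})$ other summands. The bound persists if one or two further arguments of $k$ are set to sample points, because deleting those points changes $\Pn$ by $O(n^{-1})$ in total variation.

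Take $m=9$ and $\lambda=n^{-2/5}$. By Markov's inequality and a union bound, the following event has probability $1-O(n^{-L})$ for every $L$. Each of the finitely many terms in Step 2 is at most $\lambda^j$ in absolute value at every sample point, where $j$ is its degree, and $|\int\Gamma(O_i,\cdot)F_1(\cdot,O_{i'})\d D|\le\lambda$ for all $i,i'$.

Work on this event, with functions on the sample and the maximum norm. Let $\mathcal F_n$ and $\Gamma_n$ be the operators with kernels $F_1$ and $\Gamma$ with respect to $\Pn$. By \eqref{eq:res}, $(I+\Gamma_n)(I-\mathcal F_n)=I+O(\lambda)$, so $(I-\mathcal F_n)^{-1}$ is bounded. The second derivatives of $F$ are also bounded. The contraction principle therefore shows that \eqref{eq:fp} with $Q=\Pn$ has exactly one solution in a ball of fixed radius around $v_P$, and that each point of this ball is within a constant multiple of its residual from the solution. Hence the solution is $v^{(9)}+O(\lambda^{10})$.

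If $\epsilon_1$ is small and $\N_0$ is then chosen small enough, every consistent root gives a point of this ball, and the solution just found is a consistent root. Off the event, all quantities in \eqref{eq:vm} are $O(n)$. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:op}]
Let $\Phi$ be the self-adjoint Hilbert--Schmidt operator on $L_2^0(P_\omega)$ with kernel $\phi_2$. If $k$ is bounded and lies in the range of $\Pi^\perp$, Lemma \ref{lem:vm}(a) shows that $\Psi\{(1+tk)P_\omega\}$ is constant for small $t$. Hence $P_\omega(\phi_1k)=0$ and $P_\omega(k\Phi k)=0$. By Lemma \ref{lem:inv} and polarization, $\phi_1\in\mathcal T_\omega$ and
\begin{equation}\label{eq:flat}
\Pi^\perp\Phi\Pi^\perp=0 .
\end{equation}
Differentiating $\Psi(P_\omega)=\chi(\omega)$ gives $P_\omega(\phi_1A_\omega h)=\partial_h\chi$. So $\phi_1=\phi_\omega$ almost surely.

Differentiating $\phi_1(o)=\Psi'(P_\omega)[\varepsilon_o-P_\omega]$ now gives $\partial_h\phi_\omega=\Phi A_\omega h-\partial_h\chi$. Thus $\K_\omega$ is the restriction of $\Phi$ to $\mathcal T_\omega$. By self-adjointness and \eqref{eq:flat},
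\begin{equation}\label{eq:Cphi}
\int\phi_2^2\,\d P_\omega^2=\|\Pi\Phi\Pi\|_\HS^2+2\|\Pi^\perp\Phi\Pi\|_\HS^2=2\CC_\omega ,
\end{equation}
which is finite and continuous in $\omega$. Formula \eqref{eq:normal} follows from $\partial_h\phi_\omega=\ddot\ell_\omega[\tilde h_\omega,h]+A_\omega\partial_h\tilde h_\omega$. Formula \eqref{eq:tangent} follows by differentiating $P_\omega(\phi_\omega A_\omega b)=\partial_b\chi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:att}]
The use of the jackknife follows the parametric result of Akahira (1983). Group the indices in $\int\phi_j\,\d\Pn^j$ according to which of them coincide. The sum in \eqref{eq:vm} becomes $\sum_{l=0}^8n^{-l}U_l$, where each $U_l$ is a sum of $U$-statistics with bounded kernels that do not depend on $n$. In particular, $U_0$ is the sum of the degenerate $U$-statistics with kernels $\phi_j/j!$.

A $U$-statistic is the average of its leave-one-out versions. The jackknife therefore replaces the coefficient $n^{-l}$ by $n^{1-l}-(n-1)^{1-l}$, which is $1$ for $l=0$, zero for $l=1$, and $O(n^{-l})$ otherwise. The jackknifed remainder is $O(n^{-3})$ in every $L_q$. Since $\|U_2-E_\omega U_2\|_q=O(n^{-1/2})$,
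\[
\hat\chi_n^{\rm J}-\chi(\omega)=U_0+\beta_n+e_n,
\]
where $\beta_n=O(n^{-2})$ is nonrandom and $\|e_n\|_q=O(n^{-5/2})$. The summands of $U_0$ are centered and uncorrelated. By \eqref{eq:Cphi},
\[
E_\omega U_0^2=\frac{\sigma_\omega^2}{n}+\frac{\CC_\omega}{n(n-1)}+O(n^{-3}),
\]
and the theorem follows. Also $n(\hat\chi_n^{\rm J}-\hat\chi_n)=-U_1+O(n^{-1})$ in every $L_q$, so $\hat\chi_n^{\rm J}$ is an adjusted estimator.
\end{proof}

The lower bound rests on a comparison with Bayes estimators. This idea is due, for parametric maximum likelihood, to Ghosh et al.\ (1982) and Bickel et al.\ (1985). We need a version for an estimator that is only close to the parametric maximum likelihood estimator.

\begin{lemma}\label{lem:bayes}
Let $\{P_t\}$ be a parametric family satisfying Conditions \ref{c:smooth} and \ref{c:id} at $t^0$, with $\eta$ absent. Let the target be the first coordinate $t_1$, and let $\hat t$ be the maximum likelihood estimator as in \S\ref{sec:gen}. Suppose that, uniformly on a small neighborhood $\mathcal M$ of $t^0$, the statistic $Y_n=n(\tilde\chi_n-\hat t_1)$ has bounded moments of every order and $\var_t(Y_n)\le\epsilon^2+o(1)$, where $0<\epsilon<1$. If $T_n$ satisfies the hypotheses of Theorem \ref{thm:opt} on $\mathcal M$, then, with $\Delta$ defined on $\mathcal M$,
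\[
\liminf_n\sup_{t\in\mathcal M}n\{R_n(T_n,t)-R_n(\tilde\chi_n,t)\}\ge c_W\{(1-\epsilon)\Delta-\epsilon\}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the posterior distribution.} Give $t$ the prior density $\pi(t)\propto(r^2-|t-t^0|^2)^N$ on a ball $B\subset\mathcal M$ of small radius $r$, where $N\ge30$. In this proof, $E$, $\pr$ and $\|\cdot\|_q$ refer to the joint law of $t$ and the data. Let $I_0$ be the information matrix at $t^0$. Let $\Omega_n$ be the event, determined by the data, that $\hat t$ is a root lying in $B$ at distance at least $n^{-1/10}$ from the boundary, that $\sup_{s\in B}|\Pn\ddot\ell_s+I_0|\le Cr$, and that $|Y_n|\le n^{1/4}$. Lemma \ref{lem:vm}, Hoeffding's inequality and the decay of $\pi$ at the boundary give $\pr(\Omega_n^c)=O(n^{-3})$.

On $\Omega_n$, the posterior density of $z=n^{1/2}(t-\hat t)$, divided by its value at zero, is at most $Cn^{N/10}\exp(-c|z|^2)$. The region $|z|>\log n$ is therefore negligible to every polynomial order. On the remaining region, the $j$th derivatives of $\log\pi$ are $O(n^{j/10})$. Expand the log-likelihood to fourth order and $\log\pi$ to second order, exponentiate and normalize. The posterior density becomes
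\begin{equation}\label{eq:post}
\varphi_n(z)\{1+n^{-1/2}S_1(z)+n^{-1}S_2(z)\}+e_n(z).
\end{equation}
Here $\varphi_n$ is the centered normal density with precision $-\Pn\ddot\ell_{\hat t}$,
\[
S_1(z)=\tfrac16\Pn\ell^{(3)}_{\hat t}[z,z,z]+z^\T\nabla\log\pi(\hat t),
\]
and $S_2$ is a polynomial of degree at most six with coefficients $O(n^{1/5})$. For each $m$, $\int(1+|z|)^m|e_n(z)|\d z=O(n^{-6/5}\log^Cn)$ uniformly on $\Omega_n$.

\emph{Step 2: the posterior risk.} Let $\rho_n(d)$ be the posterior mean of $W(z_1-d)$. For $|d|\le1$, \eqref{eq:post} gives
\[
\rho_n(d)=G_0(d)+n^{-1/2}G_1(d)+n^{-1}G_2(d)+o(n^{-1}),
\]
where $G_j(d)=\int W(z_1-d)S_j(z)\varphi_n(z)\d z$ and $S_0=1$. Derivatives in $d$ may be moved onto $S_j\varphi_n$, so $G_j$ is smooth with derivatives $O(n^{j/10})$. The function $G_0$ is even, and $G_0''(0)=2c_W+O(r)$. Put $a_n=-G_1'(0)/(2c_W)$. Given a small $\epsilon'>0$, we can choose $r$ and $d_0$ so small that, uniformly on $\Omega_n$,
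\begin{equation}\label{eq:quad}
\big|\rho_n(d)-\rho_n(0)-c_W(d^2-2n^{-1/2}a_nd)\big|\le\epsilon'd^2+o(n^{-1}),\qquad|d|\le d_0 .
\end{equation}
Here we used $n^{-4/5}|d|\le n^{-1/5}d^2+n^{-7/5}$ for the term $G_2$.

The statistic $a_n$ is a continuous function of $\Pn\ddot\ell_{\hat t}$, $\Pn\ell^{(3)}_{\hat t}$ and $\nabla\log\pi(\hat t)$. It therefore converges in probability to a function $a(t)$. On $\Omega_n$ it is $O(n^{1/10})$, and it is at most $C/{\rm dist}(t,\partial B)$ in absolute value unless $|\hat t-t|>n^{-1/10}$, an event of probability $O(n^{-3})$. Hence $\|a\|_N<\infty$ and $E[\{a_n-a(t)\}^2;\Omega_n]\to0$.

For larger $d$, note that $\pr(|\sigma\xi-d|>b)$ is strictly increasing in $|d|$ for all $b,\sigma>0$. Thus $G_0(d_0)>G_0(0)$, and the Gaussian risk under the bounded loss $\min(W,M)$ is nondecreasing in $|d|$. Choose $M$ so large that this risk at $d_0$ exceeds $G_0(0)$ by a fixed amount, uniformly over the compact range of variances allowed on $\Omega_n$. By \eqref{eq:post}, the posterior is within $o(1)$ of $\varphi_n$ in total variation. So, for some $c_1>0$ and all large $n$,
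\begin{equation}\label{eq:far}
\rho_n(d)\ge\rho_n(0)+2c_1\quad\mbox{on }\Omega_n,\qquad|d|>d_0 .
\end{equation}

\emph{Step 3: the comparison.} Put $V=n(T_n-\tilde\chi_n)$. The two estimators correspond to $d=n^{-1/2}(V+Y_n)$ and $\tilde d=n^{-1/2}Y_n$. Let $\Omega_n'=\Omega_n\cap\{|d|\le d_0\}$ and $\kappa_n=n\{1-\pr(\Omega_n')\}$. We bound the contributions of three events to
\[
D_n=n\int\{R_n(T_n,t)-R_n(\tilde\chi_n,t)\}\pi(t)\d t.
\]
The event $\Omega_n^c$ contributes at least $-o(1)$, by $W\ge0$ and the Cauchy--Schwarz inequality. On $\Omega_n$ we have $|\tilde d|\le n^{-1/4}$, so \eqref{eq:quad} and \eqref{eq:far} show that $\Omega_n\setminus\Omega_n'$ contributes at least $c_1\kappa_n-o(1)$. On $\Omega_n'$, \eqref{eq:quad} gives
\[
n\{\rho_n(d)-\rho_n(\tilde d)\}\ge(c_W-2\epsilon')V^2+2c_WV(Y_n-a_n)-3\epsilon'Y_n^2-o(1).
\]
Write $Y_n-a_n=m_n(t)+Y_n'$, where $m_n(t)=E_tY_n-a(t)$. Then
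\[
2VY_n'\ge-\epsilon V^2-Y_n'^2/\epsilon,\qquad E(Y_n'^2;\Omega_n)\le\epsilon^2+o(1).
\]
Because $m_n$ depends only on $t$, the bias condition (a) gives $E(Vm_n)\to0$. Take $N$ so large that $\alpha=1-1/q-1/N>1/2$. By (b) and H\"older's inequality, restricting this expectation to $\Omega_n'$ changes it by at most
\begin{equation}\label{eq:holder}
\|V\|_q\|m_n\|_N(\kappa_n/n)^\alpha\le Cn^{1/2-\alpha}\kappa_n^\alpha=o(1+\kappa_n).
\end{equation}
Finally, $E(V^2;\Omega_n')\ge E\min(V^2,M)-M\kappa_n/n$ for every $M$. Altogether,
\[
D_n\ge\{c_W(1-\epsilon)-2\epsilon'\}E\min(V^2,M)-c_W\epsilon-3\epsilon'EY_n^2+c_1\kappa_n-o(1+\kappa_n).
\]
The supremum in the lemma is at least $D_n$, and $EY_n^2$ has a bound that does not depend on $r$. Let $n\to\infty$, then $\epsilon'\to0$, and then $M\to\infty$.

For squared error, \eqref{eq:quad} holds with no error for every $d$ if $a_n$ is taken to be $n^{1/2}$ times the posterior mean of $z_1$. By \eqref{eq:post}, this changes $a_n$ by $o(1)$. We may then take $\Omega_n'=\Omega_n$, so that $\kappa_n=O(n^{-2})$. It is enough to consider a subsequence along which the supremum in the lemma is bounded above, and there $\|V\|_2=O(n^{1/2})$. The left side of \eqref{eq:holder} now tends to zero with $q=2$ and $\alpha=1/2-1/N$. Thus (b) is not needed.
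\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
A submodel that is least favorable only at $\omega_0$ would lose first-order information about the bound at nearby points. We therefore construct submodels that are least favorable at every point, by following the least favorable direction as in Cox and Reid (1987) and Severini and Wong (1992).

Choose $h^1,h^2,\ldots\in\mathbb B$ such that $\phi_{\omega_0},A_{\omega_0}h^1,A_{\omega_0}h^2,\ldots$ are linearly independent and span a dense subspace of $\mathcal T_{\omega_0}$. The sequence terminates if that space is finite-dimensional. By Lemma \ref{lem:inv}, the differential equation $\d\omega/\d s=\tilde h_\omega$ has a smooth local flow in $\mathbb B$. Let $\omega(s,t_1,\ldots,t_k)$ be its value at time $s$ from the starting point $\omega_0+\sum_{j\le k}t_jh^j$.

Near the origin this is a parametric submodel contained in $\N$, and it satisfies Conditions \ref{c:smooth} and \ref{c:id}. At each of its points, the score for $s$ is $\phi_\omega$. Hence $\phi_\omega$ is the efficient influence function for $\chi$ in the submodel too, at every point. Since $\partial\chi/\partial s=\sigma^2_\omega>0$, we may use $\chi$ in place of $s$ as the first coordinate.

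Lemma \ref{lem:vm} and the proof of Theorem \ref{thm:op} apply to this submodel. Let $\hat\chi_{n,k}$ be its maximum likelihood estimator, and let $\phi_{2,k}$, $\Phi_k$ and $\Pi_k^\perp$ be its counterparts of $\phi_2$, $\Phi$ and $\Pi^\perp$. The linear terms in the two expansions \eqref{eq:vm} agree. By \eqref{eq:mom},
\[
n(\hat\chi_n-\hat\chi_{n,k})=\frac n2\int(\phi_2-\phi_{2,k})\d\Pn^2+O(n^{-1/2})
\]
in every $L_q$. Therefore $n(\tilde\chi_n-\hat\chi_{n,k})$ has bounded moments, and its variance tends to $\|\Phi-\Phi_k\|_\HS^2/2$, uniformly near $\omega_0$ in the submodel.

On the tangent space of the submodel, $\Phi$ and $\Phi_k$ are both given by the derivative of $\phi_\omega+\chi(\omega)$, so they agree there. Both are self-adjoint, and $\Pi_k^\perp\Phi_k\Pi_k^\perp=0$ by \eqref{eq:flat}. Consequently,
\[
\Phi-\Phi_k=\Pi_k^\perp\Phi\Pi_k^\perp .
\]
At $\omega_0$, the projections $\Pi_k^\perp$ converge strongly to $\Pi^\perp$. Since $\Phi$ is Hilbert--Schmidt, the right side converges in Hilbert--Schmidt norm to $\Pi^\perp\Phi\Pi^\perp$, which is zero by \eqref{eq:flat}.

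Given $\epsilon\in(0,1)$, fix $k$ such that $\|\Phi-\Phi_k\|_\HS<\epsilon$ at $\omega_0$. By Lemma \ref{lem:vm}(b), this remains true at nearby points of the submodel. Lemma \ref{lem:bayes} now shows that the left side of \eqref{eq:main} is at least $c_W\{(1-\epsilon)\Delta-\epsilon\}$, because restriction to a submodel can only decrease the supremum and increase $\Delta$. Let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cs}]
We use the van Trees argument (Gill and Levit, 1995) with a direction that depends on the observed design. The effect is analogous to that found by Golubev and H\"ardle (2000).

Put $H=\log\Lambda$. Let $e$ be the score of $\delta$ for the linear predictor $\theta Z+H(U)$, and let $i=E(e^2\mid U,Z)$, a smooth positive function of that predictor. The efficient score is $e(Z-\zeta)$, where
\[
\zeta(u,\theta,H)=\frac{E\{Z\,i(\theta Z+H)\mid U=u\}}{E\{i(\theta Z+H)\mid U=u\}}.
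\]
This function is Lipschitz in $u$ and smooth in $(\theta,H)$, with locally uniform bounds.

Divide the range of $U$ into $k\le n$ equal cells, and let $b_j$ be the tent function of height one on the $j$th cell. For $|\theta-\theta_0|\le\epsilon$ and $|t_j|\le\epsilon/k$, define $H(u)$ by
\[
\frac{\partial H(u)}{\partial\theta}=-\zeta\{u,\theta,H(u)\},\qquad H(u)\big|_{\theta=\theta_0}=H_0(u)+\sum_{j=1}^kt_jb_j(u).
\]
By Gr\"onwall's inequality, the supremum norm and the Lipschitz constant of $H-H_0$ are at most $C\epsilon$, uniformly in $k$. Extend $\Lambda$ to the left of the interval as a multiple of $\Lambda_0$, and leave its increments to the right unchanged. For a small fixed $\epsilon$, all these parameters then lie in $\N$. Also $\partial H/\partial t_j=b_jw$, where $w$ is bounded above and away from zero and has bounded derivatives in the parameters.

Give $\theta$ the index $0$. The information matrix conditional on $(U,Z)$ has entries
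\[
I_{00}=i(Z-\zeta)^2,\qquad I_{0j}=i(Z-\zeta)b_jw,\qquad I_{jj}=ib_j^2w^2,
\]
and $I_{jl}=0$ for distinct $j,l\ge1$. We have $EI_{00}=\sigma^{-2}$ and $EI_{0j}=0$ at every parameter value. Let $\hat I$ be the sample average of this matrix. The assumptions on the design give
\begin{equation}\label{eq:design}
E\hat I_{0j}^2\ge\frac c{nk},\qquad
E(\hat I_{0j}^2\hat I_{jj})\le\frac{E(I_{0j}^2I_{jj})}{n^2}+\frac{EI_{0j}^2\,EI_{jj}}n\le\frac C{nk^2}.
\end{equation}

Let $\pi$ be the product of squared cosine densities on the ranges of $\theta,t_1,\ldots,t_k$, and let $p_n$ be the likelihood of the indicators given the design. For a small constant $\lambda>0$, put
\[
v=n^{-1}\sigma^2(1,-\lambda k\hat I_{01},\ldots,-\lambda k\hat I_{0k})^\T,\qquad S=\frac{{\rm div}(\pi p_nv)}{\pi p_n},
\]
where the divergence is in $(\theta,t)$. From here on, expectations include the prior. Integration by parts gives $E\{(T_n-\theta)S\}=E\sigma^2/n$. The scores have mean zero given the design, so
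\begin{equation}\label{eq:vt}
E(T_n-\theta)^2\ge2E\{(T_n-\theta)S\}-ES^2=\frac{2E\sigma^2}n-nE(v^\T\hat Iv)-E\Big\{\frac{{\rm div}(\pi v)}\pi\Big\}^2.
\end{equation}
By \eqref{eq:design}, $nE(v^\T\hat Iv)\le E\sigma^2/n-ck/n^2$ if $\lambda$ is small enough. Moreover,
\[
\frac{n\,{\rm div}(\pi v)}\pi=\frac{\partial_\theta(\pi\sigma^2)}\pi-\lambda k\,\Pn\sum_{j=1}^k\{\partial_{t_j}(\sigma^2I_{0j})+\sigma^2I_{0j}\partial_{t_j}\log\pi\}.
\]
The first term has bounded second moment. At each parameter value, the $j$th summand has mean zero, vanishes outside the $j$th cell, and is bounded by $C(1+|\partial_{t_j}\log\pi|)$. Since $E(\partial_{t_j}\log\pi)^2\le Ck^2$, the whole expression has second moment at most $C(1+k^4/n)$. Thus \eqref{eq:vt} gives
\[
n\{nE(T_n-\theta)^2-E\sigma^2\}\ge ck-C(1+k^4/n).
\]
Take $k=\lfloor c'n^{1/3}\rfloor$ with $c'$ small.
\end{proof}

\section*{References}
\begingroup\small
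\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Akahira, M. (1983). Asymptotic deficiency of the jackknife estimator. \emph{Austral. J. Statist.} 25, 123--129.

Amari, S. (1985). \emph{Differential-Geometrical Methods in Statistics}. Springer.

Anselone, P. M. (1971). \emph{Collectively Compact Operator Approximation Theory and Applications to Integral Equations}. Prentice-Hall.

Bickel, P. J., G\"otze, F. and van Zwet, W. R. (1985). A simple analysis of third-order efficiency of estimates. In \emph{Proc. Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer}, Vol. II. Wadsworth.

Cheng, G. and Kosorok, M. R. (2008). Higher order semiparametric frequentist inference with the profile sampler. \emph{Ann. Statist.} 36, 1786--1818.

Cox, D. R. and Reid, N. (1987). Parameter orthogonality and approximate conditional inference. \emph{J. R. Statist. Soc.} B 49, 1--39.

Dalalyan, A. S., Golubev, G. K. and Tsybakov, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. \emph{Ann. Statist.} 34, 169--201.

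Efron, B. (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). \emph{Ann. Statist.} 3, 1189--1242.

Fisher, R. A. (1925). Theory of statistical estimation. \emph{Proc. Camb. Phil. Soc.} 22, 700--725.

Fleming, T. R. and Harrington, D. P. (1991). \emph{Counting Processes and Survival Analysis}. Wiley.

Ghosh, J. K., Sinha, B. K. and Joshi, S. N. (1982). Expansions for posterior probability and integrated Bayes risk. In \emph{Statistical Decision Theory and Related Topics III}, Vol. 1. Academic Press.

Gill, R. D. (1989). Non- and semi-parametric maximum likelihood estimators and the von Mises method (Part 1). \emph{Scand. J. Statist.} 16, 97--128.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

Golubev, G. and H\"ardle, W. (2000). Second order minimax estimation in partial linear models. \emph{Math. Methods Statist.} 9, 160--175.

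Huang, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. \emph{Ann. Statist.} 24, 540--568.

Mao, L. (2018). A unified approach to calculation of information operators in semiparametric models. arXiv preprint, October 2018.

Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. \emph{Econometrica} 72, 219--255.

Pfanzagl, J. (1985). \emph{Asymptotic Expansions for General Statistical Models}. With the assistance of W. Wefelmeyer. Springer.

Pfanzagl, J. and Wefelmeyer, W. (1978). A third-order optimum property of the maximum likelihood estimator. \emph{J. Multivariate Anal.} 8, 1--29.

Pierce, D. A. and Bellio, R. (2015). Beyond first-order asymptotics for Cox regression. arXiv:1504.03084.

Rao, C. R. (1963). Criteria of estimation in large samples. \emph{Sankhy\=a} A 25, 189--206.

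Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, 335--421. IMS.

Severini, T. A. and Wong, W. H. (1992). Profile likelihood and conditionally parametric models. \emph{Ann. Statist.} 20, 1768--1802.

Zeng, D. and Lin, D. Y. (2010). A general asymptotic theory for maximum likelihood estimation in semiparametric regression models with censored data. \emph{Statist. Sinica} 20, 871--910.

\endgroup
\end{document}
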